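\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}\newcommand{\calP}{\mathcal{P}}\newcommand{\calD}{\mathcal{D}}
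\DeclareMathOperator{\cov}{Cov}\DeclareMathOperator{\var}{Var}\DeclareMathOperator{\corr}{Corr}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Identifiability of Tensor State Space Models for Dynamic Multilayer Networks from Pairs of Binary Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent factors of a dynamic multilayer network can be interpreted only if the observed edges determine them. For the tensor state space model of Lan, Guo and Zhang, the existing identifiability theorem requires stable dynamics and a pure node in every community, and its proof takes the unobserved log-odds as given. This paper proves identifiability from the binary data. The laws of pairs of edge indicators determine the law of the whole log-odds process, and all equivalent parameter sets are described explicitly. Unit roots are allowed, the number of factors is unknown, and pure nodes are replaced by a necessary and sufficient condition. The result holds at every network size and every full-rank, non-explosive parameter value that satisfies a persistence condition. Persistence is automatic when the transition matrices are invertible and every node has a nonzero factor. Counterexamples show that single snapshots do not suffice and that persistence cannot be dropped. For stable dynamics, the identified parameters are estimated from one trajectory at the optimal mean squared rate $1/T$.
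\end{abstract}

\begin{IEEEkeywords}
Dynamic multilayer network, State space model, Identifiability, Binary time series, Unit root, Tucker decomposition.
\end{IEEEkeywords}

\section{Introduction}
Relational data in the social, biological and engineering sciences often record several kinds of ties among the same entities, and record them repeatedly. Such data form a dynamic multilayer network. Latent space models \cite{hoff} explain the ties through unobserved node factors, and have been extended to this setting in \cite{durante,loyal}.

Lan, Guo and Zhang \cite{lan} proposed the Tensor State Space Model for Dynamic Multilayer Networks (TSSDMN). Its log-odds tensor is a static bias plus a Tucker product, with fixed nonnegative node factors and a Gaussian autoregressive core. Their Theorem~1 states that the bias is identifiable, that the node factors are identifiable up to a permutation, and that the layer factors are identifiable up to an orthogonal matrix. It assumes that both competing parameter sets have stable dynamics and a pure node for each factor. This theorem is the basis for reading the factors as communities.

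These assumptions exclude random walks, undamped seasonal patterns, and communities all of whose members overlap with other communities. There is also a more basic difficulty. The proof in \cite{lan} passes directly from equal laws of the edges to equal log-odds. The log-odds, however, are random and hidden. The law of one binary edge is a single number, which cannot determine both the mean and the variance of its log-odds. Once a wrong variance is chosen, one can try to adjust the latent covariances to fit the observed ones. Section~\ref{sec:case} shows that the theorem of \cite{lan} fails as stated for this reason.

This paper determines exactly what the binary data identify. Under a persistence condition, pairs of edge indicators determine the law of the log-odds process. We deduce the full equivalence class of the parameters, including the transition matrices, the noise levels and the number of factors. The spectral radius may equal one, no pure node is needed, and the dynamics of the competing parameter set are unrestricted. The result holds for each fixed network size, with no unspecified exceptional set of parameters. Its central step does not use the tensor structure, and applies to linear Gaussian systems observed through a logistic link in general.

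The proof plays two facts against each other. The autocovariances of a linear system obey a linear recurrence, and an analytic map that carries one decaying recurrence sequence to another must be algebraic. In contrast, the poles of the logistic function force the map that compensates for a wrong variance to be transcendental. Unit roots need a separate argument, in which a wrong variance produces a kernel that has finite rank but also has a singularity that finite rank forbids.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} defines the model and states the identifiability results. Section~\ref{sec:est} turns them into estimation guarantees, Section~\ref{sec:case} gives the counterexamples, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Related Work}\label{sec:related}
Two lines of work bear on our problem. One recovers factors from a given array of edge probabilities. The other studies random latent variables behind binary observations.

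\subsection{Multilayer Network Modeling}
Identifiability conditions for multilayer latent space models are given in \cite{zhang,macdonald}, and for a dynamic model in \cite{loyal}. Recently, \cite{liu} develops inference for a Tucker-structured multilayer model, and \cite{park} identifies a multilayer mixed membership model under a pure-node condition. These analyses treat the latent quantities as fixed parameters, so the edge probabilities are functions of the parameters. The difficulty caused by integrating out a random core does not arise.

For symmetric nonnegative matrix factorization, \cite{huang} proves uniqueness under a scattering condition that is weaker than the existence of pure nodes. That result starts from the Gram matrix of the factors. We show that the binary data determine this matrix, and then use the condition of \cite{huang} unchanged.

\subsection{Binary State Space Modeling}
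Identifiability of linear systems with real-valued outputs is classical \cite{glover}. For binary outputs, \cite{dunsmuir} studies logistic models driven by a latent Gaussian process. It shows that one-time marginals can fail to identify the latent variance, and restores identifiability through variation in covariates. The TSSDMN has no covariates. \cite{stone} converts pairwise binary moments into latent moments in order to fit a Bernoulli linear dynamical system. It uses the probit link because the logistic integrals are intractable, and sets the latent variances to one. \cite{tuz} studies identification by composite likelihood in an autoregressive panel probit model. For static models with an unknown latent law, \cite{cui} proves that exact identifiability fails almost everywhere and that the ambiguity vanishes as the number of observed variables grows.

Our use of pairwise moments follows \cite{stone,tuz}. To our knowledge, exact global identifiability of the latent variances has not been proved for logistic observations of a linear system of arbitrary order.

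\section{Methodology}\label{sec:method}
\subsection{Model Definition}
There are $n$ nodes, $K$ layers and $m$ factors. An edge is a triple $e=(i,j,k)$, and $X_{t,e}\in\{0,1\}$ records its presence at time $t\ge1$. Write $\bx_t=(X_{t,e})_e$ and $S(x)=1/(1+e^{-x})$. In vectorized form, the TSSDMN is
\begin{equation}\label{eq:model}
\bz_t=\bA\bz_{t-1}+\boldsymbol{\varepsilon}_t,\qquad
\bgamma_t=\bb+\bC\bz_t,\qquad
X_{t,e}\sim\mathrm{Bernoulli}\big(S(\gamma_{t,e})\big),
\end{equation}
where the indicators are independent given the states. The state has dimension $d=m^2K$, and
\[
\bC=\bC_2\otimes\bC_1\otimes\bC_1,\qquad \bA=\bA_3\otimes\bA_2\otimes\bA_1 .
\]
Here $\bC_1$ is $n\times m$, $\bA_1$ and $\bA_2$ are $m\times m$, and $\bC_2$ and $\bA_3$ are $K\times K$. The vectors $\bz_0\sim\mathcal N(\bu_0,\omega^2\bI)$ and $\boldsymbol{\varepsilon}_t\sim\mathcal N(\mathbf 0,\sigma^2\bI)$ are independent, with $\omega\ge0$ and $\sigma>0$.

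A parameter set $\Theta=\{\bA_1,\bA_2,\bA_3,\bC_1,\bC_2,\bb,\bu_0,\sigma,\omega\}$ is \emph{admissible} if $\bC_1\ge0$ entrywise, $\bC_1$ and $\bC_2$ have full column rank, and $\|\bC_1\|_F=\|\bC_2\|_F=1$. The normalization costs nothing, since a scale can be moved into $\bz_t$. The rank conditions are implied by Assumption~3 of \cite{lan}. Throughout, a prime marks a second parameter set and never a derivative.

\subsection{Identifiability Property}
We compare two parameter sets only through bivariate marginals.

\begin{definition}[Pairwise equivalence]
$\Theta$ and $\Theta'$ are pairwise equivalent if $(X_{t,e},X_{s,f})$ has the same law under both, for all times $t,s\ge1$ and all edges $e,f$.
\end{definition}

Equality of the laws of the observed processes implies pairwise equivalence. Our first assumption weakens stationarity.

\begin{assumption}[Non-explosive dynamics]\label{as:rho}
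The spectral radius satisfies $\rho(\bA)\le1$.
\end{assumption}

Eigenvalues on the unit circle may be complex and may have Jordan blocks of any size. Next, let $\bc_e^T$ be the row of $\bC$ for edge $e$, and put $\bg_j=(\bA^T)^j\bc_e$. We call the edge \emph{stable} if $\bg_j\to\mathbf 0$. Its log-odds then have the limiting autocovariance
\[
r_e(h)=\sigma^2\sum_{j\ge0}\bg_j^T\bg_{j+h},\qquad h\ge0 .
\]

\begin{assumption}[Persistence]\label{as:per}
For every stable edge $e$, $r_e(h)\ne0$ for infinitely many $h$.
\end{assumption}

Assumption~\ref{as:per} holds whenever $\bA_1,\bA_2,\bA_3$ are invertible and $\bC_1$ has no zero row. Indeed, by the Cayley--Hamilton theorem $r_e$ obeys the recurrence given by the characteristic polynomial of $\bA$. For invertible $\bA$ this recurrence can be run backwards. If $r_e$ vanished eventually, it would vanish at $h=0$, whereas $r_e(0)\ge\sigma^2\|\bc_e\|^2>0$.

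\begin{theorem}[Model Identifiability]\label{th:main}
Let $\Theta$ be admissible and satisfy Assumptions~\ref{as:rho} and~\ref{as:per}. Let $\Theta'$ be any admissible parameter set on the same nodes and layers, with any number $m'$ of factors. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Theta$ and $\Theta'$ are pairwise equivalent.
\item[(ii)] The process $(\bgamma_t)_{t\ge1}$ has the same law under $\Theta$ and $\Theta'$.
\item[(iii)] We have $m'=m$, $\sigma'=\sigma$ and $\omega'=\omega$. There are orthogonal matrices $\bQ,\bR$ and scalars with $\alpha_1\alpha_2\alpha_3=1$ such that
\begin{gather*}
\bC_1'=\bC_1\bQ,\qquad \bC_2'=\bC_2\bR,\\
\bA_1'=\alpha_1\bQ^T\bA_1\bQ,\qquad \bA_2'=\alpha_2\bQ^T\bA_2\bQ,\qquad \bA_3'=\alpha_3\bR^T\bA_3\bR .
\end{gather*}
With $\bO=\bR\otimes\bQ\otimes\bQ$ and $\bw=\bA(\bu_0-\bO\bu_0')$, we also have $\bA\bw=\bw$ and $\bb'=\bb+\bC\bw$.
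\end{enumerate}
In this case $(\bz_t')_{t\ge1}$ has the same law as $(\bO^T(\bz_t-\bw))_{t\ge1}$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

The step from (ii) to (iii) is linear algebra. The substance of the theorem is the step from (i) to (ii). It rests on the following result for a single binary time series, which needs no Kronecker structure and no rank condition.

\begin{theorem}[Identifiability of the Latent Variance]\label{th:var}
Consider two systems \eqref{eq:model} with state dimensions $d,d'$, arbitrary matrices $\bC,\bC'$, arbitrary Gaussian initial states, and arbitrary matrices $\bA,\bA'$ of spectral radius at most one. Fix a coordinate $e$ for which Assumption~\ref{as:per} holds in the first system. If $(X_{t,e},X_{s,e})$ has the same law in both systems for all $t\ne s$, then $\gamma_{t,e}$ has the same variance in both for all $t\ge\max(d,d')$.
\end{theorem}
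\begin{proof}See Appendix~\ref{ap:var}.\end{proof}

Theorem~\ref{th:main} replaces the sufficient conditions proposed in \cite{lan} by exact ones.

\begin{corollary}[Bias and Node Factors]\label{co:fac}
Let $\Theta$ be as in Theorem~\ref{th:main}.
\begin{enumerate}
\item The bias $\bb$ is identifiable if and only if $1$ is not an eigenvalue of $\bA$.
\item The Gram matrices $\bG_1=\bC_1\bC_1^T$ and $\bG_2=\bC_2\bC_2^T$ are always identifiable. The matrix $\bC_1$ is identifiable up to a column permutation if and only if every orthogonal $\bQ$ with $\bC_1\bQ\ge0$ is a permutation matrix.
\item The last condition holds in each of the following cases.
\begin{enumerate}
\item[(a)] Every factor has a pure node, that is, a nonzero row of $\bC_1$ supported on that factor alone.
\item[(b)] (Scattering, \cite{huang}.) Every $\bq$ with $\bC_1\bq\ge0$ satisfies $\mathbf 1^T\bq\ge\|\bq\|$, with equality only for multiples of coordinate vectors.
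\item[(c)] We have $m\ge5$, and every pair of factors is the support of some row of $\bC_1$.
\end{enumerate}
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

\begin{remark}[Community Detection]
If $\rho(\bA)<1$ and (a) holds, we recover all the conclusions of \cite[Theorem~1]{lan}, with the identity between the cores read in law. In case (c), the communities are identifiable although every node may belong to several of them, and the positive membership weights are arbitrary.
\end{remark}

\subsection{Finite-Horizon and Lipschitz Properties}
Theorem~\ref{th:main} compares exact laws at all times. For estimation we need a finite and quantitative version. Let $\bF=\bC\bA\bC^{+}$, where $+$ denotes the pseudoinverse, and let
\[
\vartheta(\Theta)=(\bb,\ \sigma^2,\ \bG_1,\ \bG_2,\ \bF),
\]
regarded as a Euclidean vector. When $\rho(\bA)<1$, this vector encodes everything that is identifiable apart from the initial state. In that case define
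\[
\bP_\Theta(h)=\lim_{t\to\infty}\E\,\bx_{t+h}\bx_t^T,\qquad
\calD(\bP,\bP')^2=\sum_{h\ge0}2^{-h}\|\bP(h)-\bP'(h)\|_F^2 .
\]
The diagonal of $\bP_\Theta(0)$ consists of the limiting edge probabilities.

\begin{theorem}[Finite Horizon and Lipschitz Inversion]\label{th:lip}
Let $\calP$ be a compact set of admissible parameter sets, with a common $m$, that satisfy Assumptions~\ref{as:rho} and~\ref{as:per}.
\begin{enumerate}
\item There is $T_0<\infty$ such that any two members of $\calP$ whose pairwise laws agree at all times $t,s\le T_0$ satisfy (iii) of Theorem~\ref{th:main}.
\item If $\rho(\bA)<1$ throughout $\calP$, there is $M<\infty$ such that
\[
\|\vartheta(\Theta)-\vartheta(\Theta')\|\le M\,\calD(\bP_\Theta,\bP_{\Theta'})\qquad\text{for all }\Theta,\Theta'\in\calP .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lip}.\end{proof}

Repeated eigenvalues and a vanishing bias therefore cause no degeneracy in the inversion.

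\section{Model Estimation}\label{sec:est}
Theorem~\ref{th:lip} suggests a minimum-distance estimator. From one trajectory $\bx_1,\dots,\bx_T$, form
\[
\hat\bP(h)=\frac1T\sum_{t=1}^{T-h}\bx_{t+h}\bx_t^T,
\]
with $\hat\bP(h)=\mathbf 0$ for $h\ge T$. Let $\hat\Theta$ be a measurable minimizer of $\calD(\hat\bP,\bP_\Theta)$ over $\calP$. Let $\hat\bgamma_t$ be the posterior mean of $\bgamma_t$ given $\bx_1,\dots,\bx_T$, computed under $\hat\Theta$.

\begin{theorem}[Convergence Rates]\label{th:rate}
Let $\calP$ be as in Theorem~\ref{th:lip}, with $\rho(\bA)<1$ throughout. There is $M<\infty$ such that for all $T\ge1$ and $\Theta\in\calP$,
\begin{align}
\E_\Theta\|\vartheta(\hat\Theta)-\vartheta(\Theta)\|^2&\le \frac MT,\label{eq:r1}\\
\E_\Theta\frac1T\sum_{t=1}^T\|\hat\bgamma_t-\bgamma_t\|^2&\le
\inf_{\tilde\bgamma}\E_\Theta\frac1T\sum_{t=1}^T\|\tilde\bgamma_t-\bgamma_t\|^2+\frac MT .\label{eq:r2}
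\end{align}
The infimum is over all estimators, including those that know $\Theta$. If $\calP$ contains a nontrivial segment along which only one entry of $\bb$ varies, the order $1/T$ in \eqref{eq:r1} is minimax optimal.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:rate}.\end{proof}

The convergence results of \cite{lan} concern a deterministic core with small innovations, and treat the other parameters as given. Here the core follows the stochastic dynamics of the model and the parameters are unknown. By \eqref{eq:r2}, the cost of not knowing them, summed over the whole trajectory, stays bounded. The constants depend on $\calP$, and hence on $n$, $m$ and $K$. We make no claim about the cost of computing $\hat\Theta$.

\section{Case Studies}\label{sec:case}
The following examples show why pairs of times and persistence are needed. Write $a_0(b,v)=\E\,S(b+\sqrt v Z)$ for a standard normal $Z$. We have $a_0(1,v)>1/2$ and $a_0(1,v')\to1/2$ as $v'\to\infty$. So for fixed $v$ and large $v'$ there is $b'>1$ with
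\begin{equation}\label{eq:trade}
a_0(b',v')=a_0(1,v).
\end{equation}
In all the examples $0<\alpha<1$, $\bA_1=\bA_2=\alpha\bI$, $\bu_0=\mathbf 0$ and $\bb=\mathbf 1$.

\subsection{Single Snapshots}
Definition~1 of \cite{lan} compares the laws of $\bx_t$ one time at a time. Take $n=m$, let $\bC_1,\bC_2$ be multiples of the identity, and set $\bA_3=\alpha\bI$ and $\omega^2=\sigma^2/(1-\alpha^6)$. Each snapshot then has independent edges of probability $a_0(1,v)$, where $v=\omega^2/(n^2K)$. Multiply $\sigma$ and $\omega$ by a large constant and adjust the bias by \eqref{eq:trade}. No snapshot law changes. Both parameter sets satisfy our assumptions and those of \cite[Theorem~1]{lan}, yet $\bb'\ne\bb$.

Snapshots can also fail for arbitrary $n$ and $\bC_1$. Take $K=2$, $\omega=\sigma$ and $\bA_3=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Then $\var\bz_t=\sigma^2\,\mathrm{diag}(1+\alpha^4,1)\otimes\bI$ for all $t\ge1$. The same snapshot laws arise from $\bA_3'=\mathbf 0$ and $\sigma'\bC_2'=\sigma\bC_2\,\mathrm{diag}(\sqrt{1+\alpha^4},1)$, but $\bG_2'\ne\bG_2$.

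\subsection{A Non-Persistent Edge}
Take $n=m=1$, $K=2$, $\bC_2=\bI/\sqrt2$, $\bA_3=\mathrm{diag}(\alpha,0)$ and $\omega=\sigma$. The two layers are independent, and the second is an i.i.d.\ Bernoulli sequence. Enlarge the second diagonal entry of $\sigma\bC_2$, write the result as $\sigma'\bC_2'$ with $\|\bC_2'\|_F=1$, set $\omega'=\sigma'$, and adjust the second bias by \eqref{eq:trade}. The law of the entire observed process is unchanged, while $\bb$ and $\bG_2$ change. Thus one non-persistent edge can destroy identifiability. In particular, \cite[Theorem~1]{lan} needs an added hypothesis even if full joint laws are compared.

\section{Conclusion}\label{sec:conc}
For a persistent, non-explosive TSSDMN with full-rank factors, pairs of binary edges identify exactly what the law of the log-odds identifies. This gives necessary and sufficient conditions for recovering the bias and the communities, and, for stable dynamics, estimation at the optimal rate in $T$.

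Several questions remain open. We do not cover a true model with $\rho(\bA)>1$. We do not decide when correlations between different edges can compensate for a lack of persistence. Finally, $T_0$ and $M$ come from compactness arguments, and explicit bounds in terms of the network size would be useful.

\begin{thebibliography}{99}
\bibitem{hoff} P. D. Hoff, A. E. Raftery and M. S. Handcock, ``Latent space approaches to social network analysis,'' \emph{J. Amer. Statist. Assoc.}, vol. 97, 2002.
\bibitem{durante} D. Durante, N. Mukherjee and R. C. Steorts, ``Bayesian learning of dynamic multilayer networks,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.
\bibitem{loyal} J. D. Loyal and Y. Chen, ``An eigenmodel for dynamic multilayer networks,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{lan} T. Lan, J. Guo and C. Zhang, ``Tensor state space-based dynamic multilayer network modeling,'' arXiv:2506.02413, 2025.
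\bibitem{zhang} X. Zhang, S. Xue and J. Zhu, ``A flexible latent space model for multilayer networks,'' in \emph{Proc. ICML}, 2020.
\bibitem{macdonald} P. W. MacDonald, E. Levina and J. Zhu, ``Latent space models for multiplex networks with shared structure,'' \emph{Biometrika}, vol. 109, 2022.
\bibitem{liu} Z. Liu, G. Xu and H. Zhang, ``Unfolding and fusion: Debiased inference for generalized multilayer latent space models,'' arXiv:2602.19129, 2026.
\bibitem{park} T. Park and J. Arroyo, ``Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks,'' arXiv:2611.17545, 2026.
\bibitem{huang} K. Huang, N. D. Sidiropoulos and A. Swami, ``Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{glover} K. Glover and J. C. Willems, ``Parametrizations of linear dynamical systems: Canonical forms and identifiability,'' \emph{IEEE Trans. Automat. Control}, vol. 19, 1974.
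\bibitem{dunsmuir} W. T. M. Dunsmuir and J. Y. He, ``Marginal estimation of parameter driven binomial time series models,'' arXiv:1606.00976, 2016.
\bibitem{stone} I. R. Stone, Y. Sagiv, I. M. Park and J. W. Pillow, ``Spectral learning of Bernoulli linear dynamical systems models,'' \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{tuz} K. Tuzcuoglu, ``Composite likelihood estimation of an autoregressive panel probit model with random effects,'' Bank of Canada Staff Working Paper 2019-16, 2019.
\bibitem{cui} C. Cui and G. Xu, ``Identifiability of latent variable models with flexible latent distributions,'' arXiv:2611.23052, 2026.
\bibitem{price} R. Price, ``A useful theorem for nonlinear devices having Gaussian inputs,'' \emph{IRE Trans. Inform. Theory}, vol. 4, 1958.
\bibitem{nishioka} K. Nishioka, \emph{Mahler Functions and Transcendence}. Springer, 1996.
\bibitem{sanmartin} E. San Mart\'in and J.-M. Rolin, ``Identification of parametric Rasch-type models,'' \emph{J. Statist. Plann. Inference}, vol. 143, 2013.
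\bibitem{berman} A. Berman and N. Shaked-Monderer, \emph{Completely Positive Matrices}. World Scientific, 2003.
\bibitem{frisch} J. Frisch, ``Points de platitude d'un morphisme d'espaces analytiques complexes,'' \emph{Invent. Math.}, vol. 4, 1967.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{otto} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
\end{thebibliography}

\appendices
\section{Auxiliary Results}
\subsection{Recurrence Sequences}
Call a sequence \emph{recurrent} if it satisfies a nontrivial linear recurrence with constant coefficients at all large indices. Sums, products and partial sums of recurrent sequences are recurrent. A recurrent sequence $u$ is either eventually zero or eventually equal to $\sum_ip_i(h)\lambda_i^h$, with nonzero polynomials $p_i$ and distinct nonzero \emph{roots} $\lambda_i$. In the second case
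\begin{equation}\label{eq:rec}
u(h)=h^q\beta^h\big(\psi(h)+o(1)\big),\qquad \beta=\max_i|\lambda_i|,
\end{equation}
where $\psi$ is a nontrivial finite linear combination of sequences $\lambda^h$ with distinct $\lambda$ of modulus one. The Ces\`aro mean of $|\psi|^2$ is positive. Hence $\limsup|u(h)|^{1/h}=\beta$, and $u(h)\to0$ forces $\beta<1$.

A function $\varphi$ analytic at $0$ is \emph{algebraic} if $F(x,\varphi(x))\equiv0$ for some nonzero polynomial $F$. The next proof uses the auxiliary polynomial method of transcendence theory; see for example \cite{nishioka}.

\begin{lemma}\label{le:alg}
Let $r,U,W$ be recurrent. Suppose $r(h)\to0$, $r$ is not eventually zero, and $U(h)\to1$. If $\varphi$ is analytic at $0$ and $U(h)\varphi(r(h))=W(h)$ for all large $h$, then $\varphi$ is algebraic.
\end{lemma}
\begin{proof}
Choose $\delta\in(0,1)$ below the moduli of all roots of the three sequences. Choose $\theta\in(0,1)$ with $r(h)=O(\theta^h)$, and an integer $l$ with $\theta^l<\delta^2$. Since $(l+1)^2>l^2$, linear algebra gives a nonzero polynomial $F$, of degree at most $l$ in each variable, with $F(x,\varphi(x))=O(|x|^{l^2})$. Put
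\[
E(h)=U(h)^lF\big(r(h),W(h)/U(h)\big).
\]
This is a polynomial of total degree at most $2l$ in $r(h),U(h),W(h)$. So $E$ is recurrent and its roots have modulus at least $\delta^{2l}$. But $E(h)=O(\theta^{l^2h})$ and $\theta^{l^2}<\delta^{2l}$, so $E$ is eventually zero. The zeros of $F(x,\varphi(x))$ therefore accumulate at $0$, and this function vanishes identically.
\end{proof}

\subsection{Logistic-Normal Moments}
Let $(\gamma_1,\gamma_2)$ be Gaussian with means $\mu_1,\mu_2$, variances $v_1,v_2$ and covariance $r$. Define
\[
a_k(\mu_1,v_1)=\E\,S^{(k)}(\gamma_1),\qquad J_{ij}=\E\,S^{(i)}(\gamma_1)S^{(j)}(\gamma_2).
\]
An indicator has mean $a_0$, and the product of two distinct indicators has mean $J_{00}$. The heat equation and Price's identity \cite{price} give
\begin{equation}\label{eq:price}
\partial_\mu a_k=a_{k+1},\quad \partial_va_k=\tfrac12a_{k+2},\quad
\partial_{\mu_1}J_{ij}=J_{i+1,j},\quad \partial_{v_1}J_{ij}=\tfrac12J_{i+2,j},\quad \partial_rJ_{ij}=J_{i+1,j+1},
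\end{equation}
and symmetrically in $\mu_2,v_2$. All these functions are continuous up to singular covariance matrices. Since $a_1>0$ and $J_{11}>0$,
\begin{equation}\label{eq:mono}
a_0\text{ is strictly increasing in }\mu,\qquad J_{00}\text{ is strictly increasing in }r .
\end{equation}
For $v_1,v_2>0$, Mehler's expansion reads $J_{ij}=\sum_ka_{i+k}(\mu_1,v_1)a_{j+k}(\mu_2,v_2)r^k/k!$. It shows that $J_{ij}$ is analytic in $|r|<\sqrt{v_1v_2}$. With the Cauchy--Schwarz inequality it also gives
\begin{equation}\label{eq:geb}
|\cov(S(\gamma_1),S(\gamma_2))|\le|\corr(\gamma_1,\gamma_2)| .
\end{equation}
When both means equal $b$ and both variances equal $v>0$, define on $[-v,v]$
\[
\Psi_{b,v}(r)=J_{00},\qquad \Omega_{b,v}(r)=\frac{J_{20}-(a_2/a_1)J_{10}}{2J_{11}} .
\]
Both functions are analytic on $(-v,v)$ and infinitely differentiable on $[-v,v]$.

\begin{lemma}\label{le:trans}
Let $v,v'>0$.
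\begin{enumerate}
\item[(a)] If $a_0(b,v)=a_0(b',v')$ and $v\ne v'$, then $\Psi_{b',v'}^{-1}\circ\Psi_{b,v}$, which is analytic at $0$, is not algebraic.
\item[(b)] $\Omega_{b,v}$ is not algebraic.
\end{enumerate}
\end{lemma}
\begin{proof}
We first establish three facts.

\emph{Growth of derivatives.} Let $\gamma\sim\mathcal N(b,v)$, $s_k=\E\,S^{(k)}(\gamma)^2$ and $B_k=(k!)^2\pi^{-2k}$. We claim that for some $c>0$ and all $k\ge1$,
\begin{equation}\label{eq:sk}
c\,k^{-1/2}B_k\le s_k\le\|S^{(k)}\|_\infty^2\le B_k .
\end{equation}
The partial fraction expansion $S^{(k)}(x)=(-1)^kk!\sum_{j\text{ odd}}(x-\mathrm i\pi j)^{-k-1}$ and the sum $\sum_{j\text{ odd}}(\pi j)^{-2}=1/4$, both over $j\in\mathbb Z$, give
\[
|S^{(k)}(x)|\le\tfrac14k!\,(x^2+\pi^2)^{-(k-1)/2}.
\]
This proves the upper bound. It also shows that $\int_{|x|>1}(S^{(k)})^2=O\big((k!)^2(1+\pi^2)^{-k}\big)=o(k^{-1/2}B_k)$. The Fourier transform of $S^{(1)}$ is $\pi u/\sinh\pi u$, so Plancherel's identity gives
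\[
\int_{\mathbb R}(S^{(k)})^2=\pi\int_0^\infty\frac{u^{2k}\,du}{\sinh^2\pi u}
\ge4\pi\int_0^\infty u^{2k}e^{-2\pi u}du=\frac{2\,(2k)!}{(2\pi)^{2k}}\ge k^{-1/2}B_k .
\]
The density of $\gamma$ is bounded below on $[-1,1]$, and every $s_k$ is positive. The lower bound follows.

\emph{Monotonicity.} An argument of this kind identifies the variance in the Rasch model \cite{sanmartin}. Let $b(v)$ keep $a_0(b(v),v)$ constant, so that $db/dv=-a_2/(2a_1)$. Put $f_v(z)=S(b(v)+\sqrt vz)$. Then $\partial_vf_v(z)$ is a positive function times $z-z_v$ for some number $z_v$, and $\E\,\partial_vf_v(Z)=0$ for a standard normal $Z$. Hence
\begin{equation}\label{eq:cross}
\frac{d}{dv}\Psi_{b(v),v}(v)=\frac{d}{dv}\E f_v(Z)^2=2\,\E\big[(f_v(Z)-f_v(z_v))\,\partial_vf_v(Z)\big]>0 .
\end{equation}
By the heat equation applied to $S^2$, this derivative equals $J_{11}+J_{20}-(a_2/a_1)J_{10}$ at $r=v$. Therefore $1+2\Omega_{b,v}(v)>0$.

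\emph{Continuation.} Suppose a function is algebraic at $0$, analytic on $[0,v)$ and infinitely differentiable on $[0,v]$. Then it extends analytically across $v$. Indeed, the algebraic relation holds on $[0,v)$ by the identity theorem, so near $v$ the function is a convergent Puiseux series in $v-r$. Smoothness excludes negative and fractional exponents.

(a) The inverse of an algebraic function is algebraic, so we may assume $v<v'$. By \eqref{eq:cross}, $\Psi_{b,v}(v)<\Psi_{b',v'}(v')$. Thus $\varphi=\Psi_{b',v'}^{-1}\circ\Psi_{b,v}$ maps $[0,v]$ into $[0,v')$. It is analytic on $[0,v)$ and infinitely differentiable on $[0,v]$. If it were algebraic, it would extend analytically across $v$, and so would $\Psi_{b,v}=\Psi_{b',v'}\circ\varphi$. Cauchy's estimates would give $s_k=\Psi_{b,v}^{(k)}(v)\le M^kk!$ for some $M$ and all $k\ge1$. This contradicts \eqref{eq:sk}.

(b) Suppose $\zeta=1+2\Omega_{b,v}$ is algebraic. Then it is analytic at $v$, so $|\zeta^{(j)}(v)|\le M^jj!$ for $j\ge1$. Also $\zeta(v)>0$. Differentiate $\zeta J_{11}=J_{11}+J_{20}-(a_2/a_1)J_{10}$ a total of $k$ times at $r=v$. With $f=(S^{(k)})^2$, we obtain
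\[
\zeta(v)s_{k+1}+\sum_{j=1}^k\binom kj\zeta^{(j)}(v)s_{k+1-j}
=\tfrac12\E\Big[f^{(2)}(\gamma)-\frac{a_2}{a_1}f^{(1)}(\gamma)\Big].
\]
Moving the derivatives onto the Gaussian density shows that the right side is $O(\|f\|_\infty)=O(B_k)$. Since $(k+1-j)!\le k!/(j-1)!$, the sum on the left is at most
\[
\sum_{j=1}^k\frac{k!\,M^j}{(k-j)!}B_{k+1-j}\le kB_k\sum_{j\ge1}\frac{M^j\pi^{2(j-1)}}{(j-1)!}=O(kB_k)
\]
in absolute value. Hence $s_{k+1}=O(kB_k)$. But \eqref{eq:sk} gives $s_{k+1}\ge c\pi^{-2}(k+1)^{3/2}B_k$, a contradiction.
\end{proof}

\section{Proof of Theorems}
\subsection{Proof of Theorem \ref{th:var}}\label{ap:var}
We drop the index $e$ from scalar quantities. Let $\bV_t=\var\bz_t$, and let $\mu_t$, $r_{ts}$ and $v_t=r_{tt}$ be the means, covariances and variances of $\gamma_t$. For $s\ge t$,
\begin{equation}\label{eq:mom}
\mu_t=b+\bg_t^T\E\bz_0,\qquad r_{ts}=\bg_t^T\bV_0\bg_s+\sigma^2\sum_{j=0}^{t-1}\bg_j^T\bg_{j+s-t}.
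\end{equation}
We use two consequences of linearity.
\begin{enumerate}
\item[(L1)] For each $t$, the sequence $h\mapsto r_{t,t+h}$ obeys the recurrence given by the characteristic polynomial of $\bA$.
\item[(L2)] For each $N$, the array $(r_{ts})_{t\le N\le s}$ has rank at most $d$, because $r_{ts}=\cov(\gamma_t,\bz_N)\,\bg_{s-N}$.
\end{enumerate}
By the Jordan form, $\bg_j$ is either eventually zero or satisfies
\begin{equation}\label{eq:jordan}
\bg_j=j^q\beta^j\Big(\sum_\lambda\lambda^j\bv_\lambda+o(1)\Big).
\end{equation}
Here the $\lambda$ are distinct numbers of modulus one, and $\bv_\lambda$ is an eigenvector of $\bA^T$ for $\beta\lambda$. These eigenvectors are linearly independent, so $\|\bg_j\|\asymp j^q\beta^j$. An edge that is not stable has $\beta=1$, and we call it a \emph{unit-root} edge.

Put $\Delta_t=v_t-v_t'$. For $t\ge\max(d,d')$ the nilpotent parts of both transition matrices have died out, so $\Delta_t$ is exactly a sum of polynomials times nonzero exponentials. It therefore suffices to show that $\Delta_t$ is eventually zero.

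\textbf{Step 1: the edge has the same type in both systems.}
Fix an integer $t_0$ and a finite set of numbers $\lambda$ of modulus one that includes those in \eqref{eq:jordan} for both systems. For each $\epsilon>0$, the integers $h$ with $\max_\lambda|\lambda^h-1|<\epsilon$ have bounded gaps, by uniform recurrence of rotations on a torus. Letting $\epsilon$ tend to zero slowly, we obtain for each $x>0$ integers $t_N(x)$ with
\begin{equation}\label{eq:times}
t_N(x)=Nx+o(N),\qquad \lambda^{t_N(x)-t_0}\to1\quad\text{for every }\lambda\text{ in the set}.
\end{equation}
Let $t=t_N(x)$ and $s=t_N(y)$, where $0<x<y$. For a unit-root edge, insert \eqref{eq:jordan} into \eqref{eq:mom}. The initial state contributes $O(N^{2q})$. So do the terms involving two different $\lambda$, by summation by parts. The remaining terms are Riemann sums. We find that $v_j$ is asymptotic to a positive multiple of $j^{2q+1}$, that $\mu_j/\sqrt{v_j}\to0$, and that
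\[
\frac{r_{ts}}{\sqrt{v_tv_s}}\to\bar\varrho(x,y)=\frac{2q+1}{(xy)^{q+1/2}}\int_0^xu^q(u+y-x)^q\,du .
\]
The function $\bar\varrho$ is continuous on $0<x\le y$ and equals one on the diagonal. By the Cauchy--Schwarz inequality it lies in $(0,1)$ when $x<y$. Since the variances diverge,
\begin{equation}\label{eq:arcsin}
\cov(X_t,X_s)\to\frac{1}{2\pi}\arcsin\bar\varrho(x,y)>0 .
\end{equation}
For a stable edge, $r_{ts}\to0$, so this covariance tends to zero by \eqref{eq:price}. Hence the edge is stable in both systems or unit-root in both. In the second case \eqref{eq:arcsin} shows that $\bar\varrho$ is the same for both.

\textbf{Step 2: the limit of a stable edge.}
Here $\mu_t\to b$, $r_{t,t+h}\to r(h)$ and $v_t\to v=r(0)$, and likewise in the second system. By persistence and \eqref{eq:mono}, $X_t$ and $X_{t+h}$ have nonzero limiting covariance for some $h\ge1$. So $v,v'>0$. Passing to the limit in the pairwise laws gives
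\[
a_0(b,v)=a_0(b',v'),\qquad \Psi_{b,v}(r(h))=\Psi_{b',v'}(r'(h))\quad(h\ge1).
\]
The sequences $r$ and $r'$ are recurrent and tend to zero. Lemma~\ref{le:alg} with $U=1$ and $W=r'$ shows that $\Psi_{b',v'}^{-1}\circ\Psi_{b,v}$ is algebraic. Lemma~\ref{le:trans}(a) gives $v=v'$. Then $b=b'$ and $r=r'$ by \eqref{eq:mono}.

\textbf{Step 3: the transient of a stable edge.}
Now $\Delta_t\to0$. Suppose it is not eventually zero. Then infinitely many $t$ satisfy $|\Delta_t|=\max_{s\ge t}|\Delta_s|>0$. Along a subsequence of these, $\Delta_{t+h}/\Delta_t\to D(h)$ for every $h\ge0$. The limit $D$ obeys the minimal eventual recurrence of $\Delta$, whose roots lie in the open unit disc. So $D$ is recurrent and $D(h)\to0$.

Apply the mean value theorem to $a_0(\mu_s,v_s)=a_0(\mu_s',v_s')$. Both arguments tend to $(b,v)$, so \eqref{eq:price} gives
\[
\mu_s-\mu_s'=\Big(-\frac{a_2}{2a_1}+o(1)\Big)\Delta_s .
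\]
For fixed $h\ge1$, apply it also to the equality of $J_{00}$ at times $(t,t+h)$. Both arguments tend to $(b,b,v,v,r(h))$, and we obtain
\begin{equation}\label{eq:lin}
r_{t,t+h}-r_{t,t+h}'=-(\Delta_t+\Delta_{t+h})\,\Omega_{b,v}(r(h))+o(|\Delta_t|).
\end{equation}
Divide by $-\Delta_t$ and take the limit. By (L1), $W(h)=(1+D(h))\Omega_{b,v}(r(h))$ obeys the recurrence given by the product of the two characteristic polynomials. Lemma~\ref{le:alg} with $U=1+D$ shows that $\Omega_{b,v}$ is algebraic. This contradicts Lemma~\ref{le:trans}(b).

\textbf{Step 4: a unit-root edge.}
Represent $2X_t-1$ as the sign of $\gamma_t+\xi_t$, where the $\xi_t$ are independent standard logistic variables. Put
\[
w_t=v_t+\frac{\pi^2}{3},\qquad \eta_t=w_t^{-2},\qquad \tau_t=\frac{\mu_t}{\sqrt{w_t}},\qquad \varrho_{ts}=\frac{r_{ts}}{\sqrt{w_tw_s}} .
\]
The characteristic function of $(\gamma_t+\xi_t)/\sqrt{w_t}$ is $e^{\mathrm i\tau_tu-u^2/2}\chi(\eta_t^{1/4}u)$, where
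\[
\chi(x)=e^{\pi^2x^2/6}\frac{\pi x}{\sinh\pi x}=1+\kappa x^4+O(x^6),\qquad\kappa=\frac{\pi^4}{180}.
\]
We use Dirichlet's formula $\operatorname{sgn}x=\pi^{-1}\int_{\mathbb R}u^{-1}\sin(ux)\,du$, whose truncations are uniformly bounded. It gives $\E(2X_t-1)=G(\tau_t,\eta_t)$ and $\E(2X_t-1)(2X_s-1)=H(\tau_t,\tau_s,\varrho_{ts},\eta_t,\eta_s)$ for $t\ne s$, where
\begin{align*}
G&=\frac1\pi\int_{\mathbb R}\chi(\eta^{1/4}u)\,e^{-u^2/2}\,\frac{\sin\tau u}{u}\,du,\\
H&=\frac1{\pi^2}\int_{\mathbb R^2}\chi(\eta_1^{1/4}u_1)\chi(\eta_2^{1/4}u_2)\,e^{-(u_1^2+u_2^2)/2}\\
&\qquad\times\frac{\sinh(\varrho u_1u_2)\cos\tau_1u_1\cos\tau_2u_2+\cosh(\varrho u_1u_2)\sin\tau_1u_1\sin\tau_2u_2}{u_1u_2}\,du_1du_2 .
\end{align*}
The derivative of $\chi(\eta^{1/4}u)$ in $\eta\ge0$ is $u^4\chi^{(1)}(x)/(4x^3)$ at $x=\eta^{1/4}u$. It is continuous, equals $\kappa u^4$ at $\eta=0$, and is $O(u^4e^{2\sqrt\eta u^2})$. By dominated convergence, $G$ and $H$ are continuously differentiable, one-sidedly in the $\eta$ variables, near every point with $\tau=\eta=0$ and $|\varrho|<1$. At such a point $\partial_\tau G>0$, $\partial_{\tau_i}H=0$, and
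\[
\partial_\varrho H=\frac2\pi(1-\varrho^2)^{-1/2},\qquad
\partial_{\eta_i}H=\frac{2\kappa}\pi\int_0^\varrho\frac{3\,dx}{(1-x^2)^{5/2}}=\frac{2\kappa}{\pi}\,\frac{\varrho(3-2\varrho^2)}{(1-\varrho^2)^{3/2}} .
\]
For the last formula, write $\sinh(\varrho u_1u_2)/(u_1u_2)=\int_0^\varrho\cosh(xu_1u_2)\,dx$ and evaluate a Gaussian fourth moment. The ratio $\partial_{\eta_i}H/\partial_\varrho H$ is
\[
\Lambda(\varrho)=\kappa\,\frac{\varrho(3-2\varrho^2)}{1-\varrho^2}.
\]

Suppose $\Delta_t$ is not eventually zero. Put $\delta_t=\eta_t-\eta_t'=-\Delta_t(w_t+w_t')/(w_tw_t')^2$. The factor multiplying $-\Delta_t$ is asymptotic to a positive multiple of a power of $t$. So \eqref{eq:rec} gives $\delta_t=t^\nu\beta_0^t(\psi(t)+o(1))$ with $\nu\in\mathbb Z$ and $\psi$ as there. Since $\delta_t\to0$, we have $0<\beta_0\le1$. Choose $t_0$ with $\psi(t_0)\ne0$, and add the frequencies of $\psi$ to the set used in \eqref{eq:times}. For $t=t_N(x)$ and $s=t_N(y)$ with $x<y$, we then have $\delta_t\ne0$ for large $N$, and
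\[
\frac{\delta_s}{\delta_t}\to\ell(x,y)=\begin{cases}(y/x)^\nu,&\beta_0=1,\\0,&\beta_0<1.\end{cases}
\]
The two systems give the same values of $G$ and $H$. The mean value theorem for $G$ gives $\tau_j-\tau_j'=O(|\delta_j|)$. In both systems the arguments of $H$ tend to $(0,0,\bar\varrho(x,y),0,0)$, where $\partial_{\tau_i}H=0$. So the mean value theorem for $H$ gives
\[
\frac{\varrho_{ts}'-\varrho_{ts}}{\delta_t}\to L(x,y)=\big(1+\ell(x,y)\big)\Lambda\big(\bar\varrho(x,y)\big).
\]

Restrict to $x<1<y$, so that $t\le N\le s$ for large $N$. Rescaling rows and columns does not increase rank. By (L2), every finite matrix formed from the left side has rank at most $d+d'$, and so does every finite matrix formed from $L$. Choose a nonsingular matrix $(L(x_i,y_j))$ of maximal order, with inverse $(c_{ji})$. By maximality the Schur complement of any added row and column vanishes, so
\[
L(x,y)=\sum_{i,j}L(x,y_j)\,c_{ji}\,L(x_i,y)\qquad(x<1<y).
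\]
Let $x\uparrow1$ and $y\downarrow1$. The right side stays bounded, because $\bar\varrho(1,y_j)<1$ and $\bar\varrho(x_i,1)<1$. The left side tends to infinity, because $\bar\varrho(x,y)\to1$ and $\ell\ge0$. This contradiction completes the proof. \qed

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{co:fac}}\label{ap:main}
Under (iii), $\bC'=\bC\bO$ and $\bA'=\bO^T\bA\bO$. Substitution shows that the two log-odds processes have the same means and covariances. This gives (ii) and the final assertion of the theorem. Clearly (ii) implies (i). Now assume (i).

\textbf{Step 1: $\rho(\bA')\le1$.}
Suppose not. The rows of $\bC'$ span the state space, so some edge $e$ has $\beta>1$ in \eqref{eq:jordan} for the second system. By \eqref{eq:mom}, this edge has $v_s'\asymp\|\bg_{s-1}'\|^2\to\infty$ and $\mu_s'=O(\sqrt{v_s'})$. Since $\bC'\bV_1'$ is injective, the vector $\cov(\bgamma_1',\gamma_{s,e}')=\bC'\bV_1'\bg_{s-1}'$ has norm of exact order $\sqrt{v_s'}$. Hence, for some edge $f$ and along a subsequence, $\corr(\gamma_{1,f}',\gamma_{s,e}')$ has a nonzero limit and $\mu_s'/\sqrt{v_s'}$ has a finite limit $\tau$. Along this subsequence,
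\[
\cov(X_{1,f},X_{s,e})\to\cov\big(S(\gamma_{1,f}'),\mathbf 1\{Z+\tau>0\}\big),
\]
where $Z$ is standard normal, jointly Gaussian with $\gamma'_{1,f}$ and correlated with it. The limit is nonzero, because $\E[S(\gamma_{1,f}')\mid Z]$ is strictly monotone in $Z$.

Under $\Theta$, persistence implies that no row of $\bC$ vanishes. Moreover $\cov(\gamma_{1,f},\gamma_{s,e})=O(\|\bg_{s-1}\|)=o(\sqrt{v_s})$ for stable and unit-root edges alike. By \eqref{eq:geb}, $\cov(X_{1,f},X_{s,e})\to0$, a contradiction.

\textbf{Step 2: the matrices and $\sigma$.}
Let $t=\max(d,d')$. By Theorem~\ref{th:var}, all variances agree at times $t$ and $t+1$. By \eqref{eq:mono}, so do the means and then the covariances. Thus $(\bgamma_t,\bgamma_{t+1})$ has the same law in both systems.

Since $\bV_t$ is positive definite, the range of $\var\bgamma_t=\bC\bV_t\bC^T$ is the range of $\bC$, and likewise for $\bC'$. Hence $m'=m$ and $\bC'=\bC\bO$ for an invertible $\bO$. After centering, $(\bz_t,\bz_{t+1})$ and $(\bO\bz_t',\bO\bz_{t+1}')$ have the same law. Regressing the second component on the first gives
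\[
\bA=\bO\bA'\bO^{-1},\qquad \sigma^2\bI=\sigma'^2\bO\bO^T .
\]
It follows that $\sigma^2\bG_2\otimes\bG_1\otimes\bG_1=\sigma'^2\bG_2'\otimes\bG_1'\otimes\bG_1'$. Every Gram matrix here has trace one. Taking the trace gives $\sigma=\sigma'$, and taking partial traces gives $\bG_i=\bG_i'$. Therefore $\bC_1'=\bC_1\bQ$ and $\bC_2'=\bC_2\bR$ with $\bQ,\bR$ orthogonal. Since $\bC$ is injective, $\bO=\bR\otimes\bQ\otimes\bQ$.

By persistence, $\bA$ is not nilpotent. The factors of the nonzero Kronecker product $\bA'=\bO^T\bA\bO$ are unique up to scalars with product one. This gives the formulas for the $\bA_i'$.

\textbf{Step 3: the initial state and the bias.}
The identity $\bV_t=\bO\bV_t'\bO^T$ reduces to $(\omega^2-\omega'^2)\bA^t(\bA^t)^T=\mathbf 0$, so $\omega=\omega'$. The variances now agree at all times, and by \eqref{eq:mono} so do the means. That is, $\bb'-\bb=\bC\bA^{s-1}\bw$ for all $s\ge1$. The cases $s=1$ and $s=2$ give $\bb'=\bb+\bC\bw$ and $\bA\bw=\bw$. This proves (iii). \qed

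\emph{Proof of Corollary~\ref{co:fac}.}
If $1$ is not an eigenvalue of $\bA$, then $\bw=\mathbf 0$. If $\bA\bw=\bw\ne\mathbf 0$, then $(\bb+\bC\bw,\bu_0-\bw)$ is equivalent to $(\bb,\bu_0)$. This proves part~1. Part~2 follows because every orthogonal $\bQ$ with $\bC_1\bQ\ge0$ yields an admissible equivalent parameter set through (iii).

For part~3, let $\bq_1,\dots,\bq_m$ be the columns of such a $\bQ$. Condition (a) implies (b), since $\bC_1\bq\ge0$ then forces $\bq\ge0$. Under (b), we argue as in \cite{huang}. We have $\mathbf 1^T\bq_l\ge1$ and $\sum_l(\mathbf 1^T\bq_l)^2=m$. So equality holds for each $l$, and each $\bq_l$ is a coordinate vector.

Under (c), we use a clique-cover argument of the kind common for completely positive matrices \cite{berman}. Select one row for each pair of factors. Two selected rows have positive inner product exactly when their pairs intersect, and this happens for $m\binom{m-1}2$ couples of rows. The nonnegative matrix $\bC_1\bQ$ has the same inner products. So the selected rows in the support of any one of its columns correspond to mutually intersecting pairs, and every intersecting couple lies in such a support.

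A family of mutually intersecting pairs lies in a triangle or in a star, that is, the family of all pairs containing one factor. For $m\ge5$, it therefore covers at most $\binom{m-1}2$ couples, with equality only for a full star. Hence the $m$ supports are the $m$ distinct stars. After reordering, $\bq_l$ is orthogonal to every selected row whose pair avoids $l$. For any three factors, the three corresponding rows span their coordinate subspace, because the determinant is, up to sign, a sum of two positive products. So $\bq_l$ vanishes outside coordinate $l$, and nonnegativity fixes its sign. \qed

\subsection{Proof of Theorem \ref{th:lip}}\label{ap:lip}
\textbf{Part 1.}
Consider the open set of parameter values with $\sigma>0$ and all $\bc_e\ne\mathbf 0$, with no other constraint. There, $\E X_{t,e}$ and $\E X_{t,e}X_{s,e}$ for $t\ne s$ are real-analytic, being integrals of bounded functions against nondegenerate Gaussian densities. Cover $\calP\times\calP$ by finitely many closed boxes inside the product of two such sets.

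By Frisch's theorem \cite{frisch}, the ring of germs of real-analytic functions along a compact box is Noetherian. On each box, the differences of these moments between $\Theta$ and $\Theta'$ therefore have the same common zeros as finitely many of them. Choose $T_0\ge d+1$ larger than all the times involved. Agreement up to $T_0$ then gives the hypothesis of Theorem~\ref{th:var} for every edge. Step~1 of Appendix~\ref{ap:main} is not needed, since $\Theta'\in\calP$. Steps~2 and~3 use pairs of different edges only at times $d$ and $d+1$, so they give (iii).

\textbf{Part 2.}
Fix an edge, and let $v$ be its limiting variance. We first show that $|v-v'|\le M\calD(\bP_\Theta,\bP_{\Theta'})$. Otherwise there is a sequence of pairs $(\Theta,\Theta')$ with $\delta=v-v'\ne0$ and $\calD/|\delta|\to0$. By compactness we may assume that both members converge in $\calP$. Since $\delta$ is bounded, $\calD\to0$. The limiting moments are continuous on $\calP$, so the two limit points have the same $\bP(h)$. By Step~2 of Appendix~\ref{ap:var}, they share the same values $b_*$, $v_*$ and $r_*(h)$ for this edge.

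Each binary moment differs by $o(|\delta|)$ along the sequence. The linearization that led to \eqref{eq:lin} therefore gives
\[
\frac{r(h)-r'(h)}{\delta}\to-2\,\Omega_{b_*,v_*}(r_*(h))\qquad(h\ge1).
\]
The left sides obey monic recurrences of order $2d$ whose coefficients converge. So the limit is recurrent. As $r_*$ is not eventually zero, Lemmas~\ref{le:alg} and~\ref{le:trans}(b) give a contradiction.

Let $\bSigma_h=\lim_t\cov(\bgamma_{t+h},\bgamma_t)$. The derivatives $a_1$ and $J_{11}$ are bounded away from zero on compact sets. Applying the mean value theorem to $a_0$ and then to $J_{00}$ shows that $\bb$, $\bSigma_0$ and $\bSigma_1$ differ by $O(\calD)$. Next,
\[
\bF=\bSigma_1\bSigma_0^{+},\qquad \sigma^2\bC\bC^T=\bSigma_0-\bF\bSigma_0\bF^T .
\]
On symmetric matrices whose nonzero eigenvalues lie in a fixed compact subset of $(0,\infty)$, both the pseudoinverse and the square root are Lipschitz. This applies to $\bSigma_0$, which has constant rank on $\calP$. Finally, $\sigma$ is bounded below on $\calP$, so traces and partial traces recover $\sigma^2$, $\bG_1$ and $\bG_2$ in a Lipschitz way. \qed

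\subsection{Proof of Theorem \ref{th:rate}}\label{ap:rate}
Below, $M$ depends only on $\calP$ and may change from line to line. By compactness and the resolvent formula, $\|\bA^j\|\le M\theta^j$ on $\calP$ for some $\theta\in(0,1)$.

\textbf{Parameters.}
The summand of $\hat\bP(h)$ at time $t$ has bias $O(\theta^t)$, by \eqref{eq:price}. For $s>t+h$, the summands at times $t$ and $s$ are independent given the states. Entry by entry, their conditional means are functions with bounded gradient of at most two log-odds each. Price's identity, applied along an interpolation to independence, bounds their covariance by $M\theta^{s-t-h}$. Hence
\[
\E\|\hat\bP(h)-\bP_\Theta(h)\|_F^2\le M(h+1)^2/T .
\]
This bound also accounts for the $h$ missing summands, and is trivial for $h\ge T$. So $\E\,\calD(\hat\bP,\bP_\Theta)^2\le M/T$. By the definition of $\hat\Theta$, $\calD(\bP_{\hat\Theta},\bP_\Theta)\le2\calD(\hat\bP,\bP_\Theta)$. Theorem~\ref{th:lip} now gives \eqref{eq:r1}.

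For the lower bound, shift one entry of $\bb$ by $\delta$. Given the states, the Kullback--Leibler divergence is at most $T\delta^2/8$, and integrating out the states cannot increase it. Le Cam's two-point method \cite[Theorem~2.2]{tsybakov} with $\delta\asymp T^{-1/2}$ gives a minimax risk of order at least $1/T$.

\textbf{Log-odds.}
Stack the times $1,\dots,T$ into vectors $\bgamma$ and $\bx$. The infimum in \eqref{eq:r2} is attained by $\E_\Theta[\bgamma\mid\bx]$. By orthogonality, it suffices to prove that $\E\|\hat\bgamma-\E_\Theta[\bgamma\mid\bx]\|^2\le M$.

Let $\bH=(\bC\bC^T)^{1/2}$. With independent standard normal vectors $\bxi_0,\dots,\bxi_T\in\mathbb R^{n^2K}$, we may represent
\[
\bgamma_t=\bb+\bF^t\bC\bu_0+\omega\bF^t\bH\bxi_0+\sigma\sum_{s=1}^t\bF^{t-s}\bH\bxi_s,
\]
or $\bgamma=\bnu+\bL\bxi$ for short. Take any $\Theta'\in\calP$, and let $\delta=\|\vartheta(\Theta)-\vartheta(\Theta')\|$. We have $\|\bF^j\|\le M\theta^j$, $\|\bF^j-\bF'^j\|\le Mj\theta^j\delta$ and $\|\sigma\bH-\sigma'\bH'\|\le M\delta$. Hence $\|\bL\|,\|\bL'\|\le M$ and $\|\bnu-\bnu'\|\le M(1+\delta\sqrt T)$. Also, $\bL-\bL'$ is an operator of norm at most $M\delta$ plus a block acting on $\bxi_0$ whose entries have absolute sum at most $M$.

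The posterior of $\bxi$ under $\Theta$ has density proportional to $e^{-U}$, where
\[
\nabla U=\bxi+\bL^T\big(S(\bnu+\bL\bxi)-\bx\big),\qquad \nabla^2U\succeq\bI .
\]
Define $U'$ in the same way. The entries of $S(\cdot)-\bx$ lie in $[-1,1]$, so the preceding bounds give
\[
\|\nabla U-\nabla U'\|+\|(\bnu+\bL\bxi)-(\bnu'+\bL'\bxi)\|\le M\big(1+\delta\sqrt T+\delta\|\bxi\|+\|\bxi_0\|\big).
\]
Since $\nabla^2U'\succeq\bI$, the logarithmic Sobolev and Talagrand inequalities \cite{otto} bound the squared $2$-Wasserstein distance between the two posteriors by $\E_\Theta[\|\nabla U-\nabla U'\|^2\mid\bx]$. This also bounds the squared distance between their means.

Integration by parts gives $\E_\Theta[\bxi^T\nabla U\mid\bx]=(T+1)n^2K$. Together with $\|\nabla U-\bxi\|\le M\sqrt T$, this yields $\E_\Theta[\|\bxi\|^2\mid\bx]\le MT$. Therefore, for every $\bx$ and every $\Theta'\in\calP$,
\[
\big\|\E_{\Theta'}[\bgamma\mid\bx]-\E_\Theta[\bgamma\mid\bx]\big\|^2\le M\big(1+T\delta^2+\E_\Theta[\|\bxi_0\|^2\mid\bx]\big).
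\]
Set $\Theta'=\hat\Theta(\bx)$ and take expectations. Since $\E\|\bxi_0\|^2=n^2K$, the bound \eqref{eq:r1} gives \eqref{eq:r2}. \qed

\end{document}
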